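\documentclass[11pt,journal,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}

\title{The Minimax Joint Error of Sample Reuse in Likelihood-Free Schr\"odinger--F\"ollmer Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many posterior samples can be drawn from one stored set of simulations.
A reuse sampler makes $M$ simulator calls, builds a distribution from them, and draws $N$ outputs independently from that distribution; the Schr\"odinger--F\"ollmer sampler with sample reuse of Ren, He and Ouyang is an example.
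Its joint error is the total variation distance between the law of the outputs and that of $N$ independent posterior samples.
Fix the dimension $d$, and assume a standard Gaussian prior, bounded simulator weights, evidence bounded below, and a log-likelihood with bounded Hessian.
We prove that the minimax joint error has the exact order
$\min\{1,\,N^2/M,\,\sqrt N(\sqrt N/M)^{4/(d+4)}\}$ for all $M\ge1$ and $N\ge2$.
The lower bound allows adaptive calls to a black-box simulator, with freely chosen seeds.
The Schr\"odinger--F\"ollmer sampler attains it when run on a fine grid and stopped shortly before time one.
In the worst case, $M$ calls thus support about $M^{8/(d+8)}$ outputs for $d\le7$, while for $d\ge8$ no reuse sampler improves on the order of importance resampling.
For $\beta$-H\"older likelihoods bounded away from zero, the threshold is $\max\{M^{1/2},M^{4\beta/(4\beta+d)}\}$.
\end{abstract}

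\section{Introduction}
\label{sec:intro}

In many Bayesian models the likelihood is available only as the mean of a simulated weight.
The posterior of the parameter $x\in\R^d$ is then
\begin{equation}
 \pi(x)=\frac{\pi_0(x)L(x)}{\mathcal Z},\qquad
 L(x)=\E_{\xi\mid x}[\psi(x,\xi)],
 \label{eq:posterior}
\end{equation}
where $\pi_0$ is the prior, $\xi$ is the simulator output, $\psi\ge0$ is a weight, and $\mathcal Z$ is the evidence.
Approximate Bayesian computation (ABC) is the standard example, and cost is measured in simulator calls.

Ren, He and Ouyang \cite{ren} adapted Schr\"odinger--F\"ollmer sampling (SFS) \cite{huang} to this setting.
Their sampler with sample reuse makes $M$ calls once and uses them to drive any number $N$ of trajectories.
They prove that the law of one output converges to $\pi$ in Wasserstein distance, and they leave quantitative bounds open, including bounds for randomized quasi-Monte Carlo (RQMC) samples and for a time cutoff.
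They also point out that the shared simulations make the outputs dependent.

The saving from reuse grows with $N$, and so does the effect of this dependence.
Our aim is to find the largest $N$ for which the outputs can still replace independent posterior samples in every subsequent computation.
If $\widehat\pi$ is the law of one output given the simulations, the relevant quantity is the \emph{joint error}
\begin{equation}
 \mathcal E_N=\TV\bigl(\E[\widehat\pi^{\otimes N}],\,\pi^{\otimes N}\bigr).
 \label{eq:joint}
\end{equation}
This criterion is more demanding than that of \cite{ren}, and our lower bounds do not conflict with the convergence proved there.

The error analyses of SFS known to us concern a single output.
Wang and Zhang \cite{wz1,wz2} give Wasserstein and total variation bounds for targets that can be evaluated, and Kaneko and Nakano \cite{kn} bound the discretization error by a Fisher information.
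Pooladian and Niles-Weed \cite{pnw} and Sun \cite{sun} obtain rates for a drift built from one fixed sample of the target.
Outside SFS, Coste and Goldman \cite{cg} study the Wasserstein error of the importance-weighted empirical measure, and Block and Polyanskiy \cite{bp} determine how well one target sample can be selected from a pool.

Two classical arguments apply to \eqref{eq:joint}.
Resampling from a pool of size $M$ rarely repeats a point when $N\ll\sqrt M$ \cite{freedman}, and Stam \cite{stam} improved this range for variables with few possible values.
Alternatively, one can multiply a squared Hellinger error of $\widehat\pi$ by $N$.
The usual estimation rate for smoothness $\beta$ \cite{tsybakov} then permits $N\ll M^{2\beta/(2\beta+d)}$.
We show that both ranges can be exceeded when $d<4\beta$.

The closest lower bounds come from sample amplification \cite{agsv,aghsv}, which uses the same total variation criterion to ask how far $M$ exact samples can be extended.
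An amplifier may coordinate its outputs, so it obtains $N=M$ simply by returning its input.
The trajectories of a reuse sampler do not coordinate, and this restricts $N$ to a power of $M$ below one.
Our proof uses the perturbation families and collision tests of goodness-of-fit testing \cite{ingster,paninski,gr}; Arora and Zhang \cite{az} used collisions to examine trained generative models.
We combine these tools with a mutual information inequality in the manner of \cite{xr}.

We obtain the following results for a standard Gaussian prior, weights in $[0,1]$, and fixed $d$.
\begin{itemize}
 \item \textbf{A lower bound for all reuse samplers.}
 Over models with bounded log-likelihood Hessian and evidence bounded below, every reuse sampler has worst-case joint error at least a constant times
 \[
  \min\bigl\{1,\ N^2/M,\ \sqrt N(\sqrt N/M)^{4/(d+4)}\bigr\},\qquad N\ge2
 \]
 (Theorem~\ref{thm:lower}). The simulator is a black box with no assumed smoothness in its seed. The bound covers every proposal, time grid and RQMC rule.

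 \item \textbf{Optimality of SFS with a time cutoff.}
 For iid samples with bounded importance weights, Theorem~\ref{thm:sfs} bounds the joint error of the sampler of \cite{ren} in terms of $M$, $N$, the step size and the cutoff. Suitable choices match the lower bound without logarithmic factors. A small fixed joint error therefore costs of order $N^{1+\min\{1,d/8\}}$ calls, whereas rejection sampling needs $O(N)$.

 \item \textbf{Arbitrary smoothness.}
 For $\beta$-H\"older likelihoods bounded away from zero, the minimax joint error passes from zero to one at $N\asymp\max\{M^{1/2},M^{4\beta/(4\beta+d)}\}$ (Theorem~\ref{thm:holder}). Here the upper bound uses samplers other than SFS.
\end{itemize}

Section~\ref{sec:problem} defines the models and the minimax problem, and Section~\ref{sec:methods} recalls the sampler.
Section~\ref{sec:theory} states the results, Section~\ref{sec:example} applies them to a Gaussian benchmark, and Section~\ref{sec:conclusion} discusses their scope.
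The lower and upper bounds are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Problem setting}
\label{sec:problem}

Write $\varphi_s$ for the density of $\mathcal N(0,sI_d)$ and $\varphi=\varphi_1$.
As in the experiments of \cite{ren}, we take $\pi_0=\varphi$.
A \emph{model} consists of a measurable simulator $\xi=\mathsf S(x,\omega)$ with seed $\omega\in[0,1)$ and a measurable weight $\psi(x,\xi)\in[0,1]$.
The expectation in \eqref{eq:posterior} is over a uniform seed, which can encode any number of uniform inputs.
A \emph{call} at $(x,\omega)$ returns $\xi$ and $\psi(x,\xi)$.

Fix $\lambda>0$ and $0<z_0\le1/4$.
The class $\mathcal P$ consists of the models for which $L$ is positive and $C^2$, and
\begin{equation}
 \sup_x\|\nabla^2\log L(x)\|_{\mathrm{op}}\le\lambda,\qquad \mathcal Z\ge z_0.
 \label{eq:class}
\end{equation}
The curvature condition in \cite[Assumption~IV.1]{ren} implies a Hessian bound of this form.
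For $\beta>0$, put $p=\lceil\beta\rceil-1$.
The class $\mathcal H_\beta$ consists of the models for which $L\ge z_0$, $L\in C^p$, and all partial derivatives of order $p$ are $(\beta-p)$-H\"older with constant $\lambda$.

A \emph{reuse sampler with budget $M$} works in two stages.
It first makes at most $M$ calls, choosing each $(x,\omega)$ from the earlier answers and its own random numbers, and computes a probability measure $\widehat\pi$ on $\R^d$.
It then returns $N$ outputs that are iid with law $\widehat\pi$, given the first stage.
It has no other access to the model, and its computations are measurable but otherwise unrestricted.

This definition includes SFS with sample reuse, with any calls for proposal fitting counted in $M$.
It also includes multinomial importance resampling and independent sampling from a neural posterior estimate trained on the calls \cite{cranmer}.
It excludes rejection sampling and resampling without replacement, which assign different simulations to different outputs.

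For a class $\mathcal C$ of models, the minimax joint error is
\[
 \mathcal R(M,N;\mathcal C)=\inf\,\sup_{\mathcal C}\,\mathcal E_N,
\]
where the infimum is over reuse samplers with budget $M$, which may depend on $M$, $N$ and $\mathcal C$.
We use $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\lambda,z_0,\beta$ and may change between occurrences.

\section{Likelihood-free SFS with sample reuse}
\label{sec:methods}

Let $q$ be a positive proposal density.
Draw iid pairs $(Z_i,\xi_i)$, $i\le M$, with $Z_i\sim q$ and $\xi_i$ simulated at $Z_i$ from an independent uniform seed.
Set
\begin{equation}
 v_i=\frac{\varphi(Z_i)\psi(Z_i,\xi_i)}{\mathcal Z\,q(Z_i)},\qquad
 \nu_M=\frac{\sum_iv_i\delta_{Z_i}}{\sum_iv_i},
 \label{eq:weights}
\end{equation}
so that $\E[v_1g(Z_1)]=\int g\,\mathrm d\pi$.
The drift of \cite{ren} is
\[
 \widehat b(x,t)=\nabla_x\log\sum_{i=1}^M\frac{v_i}{\varphi(Z_i)}\varphi_{1-t}(Z_i-x),\qquad 0\le t<1.
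\]
Neither $\nu_M$ nor $\widehat b$ requires knowledge of $\mathcal Z$.
If all weights vanish, we replace the sample by one point of weight one at the origin.

Given a grid $0=t_0<\dots<t_K=T\le1$ with largest step $h$, each trajectory follows
\begin{equation}
 \widetilde X_{t_{i+1}}=\widetilde X_{t_i}+(t_{i+1}-t_i)\,\widehat b(\widetilde X_{t_i},t_i)+B_{t_{i+1}}-B_{t_i},
 \qquad \widetilde X_0=0,
 \label{eq:euler}
\end{equation}
with its own Brownian motion $B$, and outputs $\widetilde X_T$.

By \cite[Lemma~B.1]{ren}, given the pairs, the exact diffusion with drift $\widehat b$ has the law of $(tZ+B^\circ_t)_{t\le1}$, where $Z\sim\nu_M$ and $B^\circ$ is an independent standard Brownian bridge.
Its law at a time $T<1$ is therefore $\nu_MP_T$, where the kernel $P_T$ has density
\begin{equation}
 p_T(y\mid z)=\varphi_{T(1-T)}(y-Tz)=\frac{\varphi_T(y)\varphi_{1-T}(z-y)}{\varphi(z)}.
 \label{eq:kernel}
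\end{equation}
Thus the exact diffusion performs importance resampling when $T=1$, and a weighted form of the smoothed bootstrap \cite{sy} when $T<1$.

\section{Joint error analysis}
\label{sec:theory}

The results are expressed through
\begin{equation}
 \Psi_\beta(M,N)=\min\Bigl\{1,\ \frac{N^2}M,\ \sqrt N\Bigl(\frac{\sqrt N}M\Bigr)^{\frac{2\beta}{2\beta+d}}\Bigr\},
 \qquad
 N_\beta(M)=\max\bigl\{M^{\frac12},M^{\frac{4\beta}{4\beta+d}}\bigr\}.
 \label{eq:rate}
\end{equation}
Note that $\Psi_\beta(M,N)\to0$ if and only if $N/N_\beta(M)\to0$.

\subsection{Lower bound for all reuse samplers}

\begin{theorem}
\label{thm:lower}
Let $\mathcal C=\mathcal P$ and $\beta=2$, or let $\mathcal C=\mathcal H_\beta$ with $\beta>0$.

\emph{(i) Finite samples.} For all $M\ge1$ and $N\ge2$, we have $\mathcal R(M,N;\mathcal C)\ge c\,\Psi_\beta(M,N)$.

\emph{(ii) Above the threshold.} If $N/N_\beta(M)\to\infty$, then $\mathcal R(M,N;\mathcal C)\to1$.
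\end{theorem}

The proof in Appendix~\ref{app:lower} hides $k$ independent signs in bumps of the likelihood and plays two tests against each other.
To pass a linear test, $\widehat\pi$ must be correlated with the signs about as strongly as $\pi$ is.
The calls reveal little about each sign, so $\widehat\pi$ can achieve this correlation only by carrying a large amount of noise.
All outputs share that noise, and a quadratic test detects it once $N\sqrt k\gg M$.
Smoothness limits $k$ to order $N^{d/(2\beta)}$.
The quadratic test needs outputs that fall in the same cell, which limits $k$ to order $N^2$.
These two limits give the two branches of $N_\beta$.

The hard models have binary simulator output and weights in $\{1/4,3/4\}$.
For $\beta=2$ they satisfy \cite[Assumption~IV.1]{ren}, so the obstruction persists for strongly log-concave posteriors and well-balanced weights.
The theorem remains true if every call also returns an independent exact sample from $\pi$.

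\subsection{Joint error of SFS with a time cutoff}

The proposal enters our bound through
\begin{equation}
 \Gamma=\operatorname*{ess\,sup}v_1,\qquad
 J=\int\frac{\E[v_1^2\mid Z_1=z]}{\E[v_1\mid Z_1=z]}\,\mathrm dz
 =\frac1{\mathcal Z}\int\frac{\varphi(z)}{q(z)}\frac{\E_{\xi\mid z}[\psi^2]}{L(z)}\,\mathrm dz.
 \label{eq:GammaJ}
\end{equation}

\begin{theorem}
\label{thm:sfs}
Consider a model in $\mathcal P$ and a proposal with $\Gamma,J<\infty$.
Run \eqref{eq:euler} with iid pairs on a deterministic grid ending at $T=1-s$, where $0<s\le1/2$. Then
\begin{equation}
 \mathcal E_N\le
 \min\Bigl\{\frac{\Gamma N^2}M,\ \frac{CN\sqrt{\Gamma J}}{Ms^{d/4}}+e^{-N/4}\Bigr\}
 +C\sqrt N\,s+C\sqrt{\frac{Nh}s}+\frac{4\Gamma}M.
 \label{eq:sfs}
\end{equation}
\end{theorem}

The first term comes from sharing the simulations, the second from the cutoff, and the last two from the analysis of the Euler scheme.
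Stopping earlier makes two trajectories aimed at the same stored point harder to recognize, at the price of a larger bias.
Balancing these effects matches Theorem~\ref{thm:lower}.

\begin{corollary}[Exact minimax order]
\label{cor:minimax}
For all $M\ge1$ and $N\ge2$,
\[
 \mathcal R(M,N;\mathcal P)\asymp
 \min\Bigl\{1,\ \frac{N^2}M,\ \sqrt N\Bigl(\frac{\sqrt N}M\Bigr)^{4/(d+4)}\Bigr\}.
\]
This order is attained by \eqref{eq:euler} with $q=\varphi_2$, $1-T=\Psi_2(M,N)/(2\sqrt N)$, and $h\le(1-T)^3$.
\end{corollary}

Consequently, for $0<\varepsilon\le c$, the least budget that guarantees joint error $\varepsilon$ on $\mathcal P$ is
\begin{equation}
 M\asymp\frac N\varepsilon\min\bigl\{N,\ (N/\varepsilon^2)^{d/8}\bigr\}.
 \label{eq:cost}
\end{equation}
In comparison, drawing from the prior and accepting with probability $\psi$ yields $N$ exact independent samples within $\lceil2N/z_0\rceil$ calls, except with probability $e^{-N/4}$.
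The superlinear cost \eqref{eq:cost} is therefore caused by reuse itself.

Without a cutoff, the exact diffusion returns a repeated point with probability at least $1-e^{-N(N-1)/(2M)}$.
By Lemma~\ref{lem:birthday}, its joint error is then of order $\min\{1,N^2/M\}$ for bounded $\Gamma$.
For $d\ge8$ this quantity equals $\Psi_2(M,N)$, so importance resampling already has the minimax order.
For $d\le7$, the cutoff raises the admissible number of outputs from $o(M^{1/2})$ to $o(M^{8/(d+8)})$.

\subsection{Likelihoods of arbitrary smoothness}

The critical dimension eight is the case $\beta=2$ of the rule $d=4\beta$.

\begin{theorem}
\label{thm:holder}
For every $\beta>0$,
\[
 \mathcal R(M,N;\mathcal H_\beta)\longrightarrow
 \begin{cases}
 0&\text{if }N/N_\beta(M)\to0,\\
 1&\text{if }N/N_\beta(M)\to\infty.
 \end{cases}
\]
\end{theorem}

The first limit is achieved by importance resampling if $d\ge4\beta$, and by an undersmoothed piecewise polynomial estimate of $L$ if $d<4\beta$.
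The exponent $4\beta/(4\beta+d)$ is the one that governs the squared separation in nonparametric testing \cite{ingster}.
It exceeds the estimation exponent $2\beta/(2\beta+d)$ because the average in \eqref{eq:joint} cancels the fluctuations of $\widehat\pi$ to first order.

\section{The Gaussian ABC benchmark}
\label{sec:example}

The benchmark of \cite[Section~V-A]{ren} has $d=2$, $y=(2,-2)^\top$, $\xi\mid x\sim\mathcal N(x,I_2/4)$, and $\psi=e^{-2\|\xi-y\|^2}$.
Gaussian integration gives
\[
 L(x)=\tfrac12e^{-\|x-y\|^2},\qquad
 \E_{\xi\mid x}[\psi^2]=\tfrac13e^{-4\|x-y\|^2/3},\qquad
 \mathcal Z=\tfrac16e^{-8/3}.
\]
The model lies in $\mathcal P$ for $\lambda=2$ and $z_0=\mathcal Z$.
With the prior as proposal, $\Gamma=1/\mathcal Z$ and $J\le6.3/\mathcal Z$.
The defensive mixture of \cite{ren} is at least $\varphi/20$, so for any fixed fit it increases these constants by at most a factor $20$.

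For either proposal, take iid pairs, $s=M^{-2/5}$ and $h\le s^3$.
Theorem~\ref{thm:sfs} gives $\mathcal E_N\to0$ whenever $N\to\infty$ and $N=o(M^{4/5})$.
In the limit used in \cite[Theorem~IV.2]{ren}, where $T=1$ and $h\downarrow0$ first, the joint error instead tends to one as soon as $N/\sqrt M\to\infty$.

\section{Conclusion}
\label{sec:conclusion}

For models satisfying \eqref{eq:class}, with a Gaussian prior and bounded weights, we determined the minimax joint error of sample reuse up to constants.
SFS with a time cutoff attains it, and no adaptive design, point set or learned density has a better worst-case order within the class of reuse samplers.

The lower bound concerns the worst case.
It leaves room for gains on particular models, such as RQMC gains for simulators that are smooth in their seeds.
We have not optimized the dependence on $d$ or the number of Euler steps.
We also do not determine whether a uniform grid ending at $T=1$ can attain the optimal order when $d\le7$.

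\appendices
\section{Proofs for the lower bound}
\label{app:lower}

We first prove a lower bound on a finite alphabet and then embed that problem in the model classes.
Two standard inequalities are used \cite{blm}.
If $G$ is a function of independent variables and changes by at most $c_j$ when the $j$th variable changes, then
\begin{equation}
 \log\E e^{u(G-\E G)}\le\frac{u^2}8\sum_jc_j^2.
 \label{eq:bd}
\end{equation}
If $I(\theta;\rho)$ denotes mutual information and $\theta'$ is a copy of $\theta$ independent of $\rho$, then for bounded $F$,
\begin{equation}
 \E F(\theta,\rho)\le I(\theta;\rho)+\log\E e^{F(\theta',\rho)}.
 \label{eq:dv}
\end{equation}

\subsection{A bounded statistic with linear response}

To treat small joint errors, we need bounded statistics whose means respond linearly to weak signals and never have the wrong sign.
For $\tau\ge1$, let $f_\tau(x)=\max\{-1,\min\{1,x/(4\sqrt\tau)\}\}$.

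\begin{lemma}
\label{lem:vote}
Let $X_1,\dots,X_k\in\{-1,0,1\}$ be conditionally independent given a $\sigma$-field $\mathcal G$, with $m_j=\E[X_j\mid\mathcal G]\ge0$.
Put $X=\sum_jX_j$ and $\mu=\E X$. Then
\begin{equation}
 0\le\E f_\tau(X)\le\mu/(4\sqrt\tau).
 \label{eq:vote_upper}
\end{equation}
Suppose also that $|X_j|\le o_j$ for $\mathcal G$-measurable $o_j\in\{0,1\}$ with $\sum_j\E o_j\le\tau$, and that
\begin{equation}
 \E[m_jm_l]\le\E m_j\,\E m_l,\qquad \E[m_jo_l]\le\E m_j\,\E o_l\qquad(j\ne l).
 \label{eq:negative}
\end{equation}
Then
\begin{equation}
 \E f_\tau(X)\ge\tfrac1{32}\min\{1,\mu/\sqrt\tau\}.
 \label{eq:vote_lower}
\end{equation}
\end{lemma}

\begin{proof}
Given $\mathcal G$, represent $X_j=B_j+R_j$ by independent pairs $(B_j,R_j)$.
The pair equals $(1,0)$ with probability $m_j$, equals each of $(0,1)$ and $(0,-1)$ with probability $\Prob(X_j=-1\mid\mathcal G)$, and equals $(0,0)$ otherwise.
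Let $B=\sum_jB_j$ and $R=\sum_jR_j$.
Since $(B,R)$ and $(B,-R)$ have the same law and $f_\tau$ is odd,
\[
 \E f_\tau(X)=\tfrac12\E[f_\tau(R+B)-f_\tau(R-B)].
\]
As $f_\tau$ is nondecreasing and $1/(4\sqrt\tau)$-Lipschitz, this gives \eqref{eq:vote_upper}. It also gives
\begin{equation}
 \E f_\tau(X)\ge\frac1{4\sqrt\tau}\E\bigl[\min\{B,2\sqrt\tau\}\one\{|R|\le2\sqrt\tau\}\bigr].
 \label{eq:vote_mid}
\end{equation}

Assume $\mu>0$ and define $\mathrm d\Prob^*=(B/\mu)\,\mathrm d\Prob$.
Because $B_jR_j=0$ and the $R_l$ are conditionally centered, \eqref{eq:negative} yields
\[
 \E^*B\le1+\mu,\qquad
 \E^*R^2\le\frac1\mu\sum_{j\ne l}\E[m_jo_l]\le\tau.
\]
By Markov's inequality, the event $\{B\le4(1+\mu),\ |R|\le2\sqrt\tau\}$ has $\Prob^*$-probability at least $1/2$.
The right side of \eqref{eq:vote_mid} is therefore at least
\[
 \frac\mu{8\sqrt\tau}\min\Bigl\{1,\frac{\sqrt\tau}{2(1+\mu)}\Bigr\}
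 \ge\frac1{32}\min\Bigl\{1,\frac\mu{\sqrt\tau}\Bigr\}.\qedhere
\]
\end{proof}

\subsection{The problem on a finite alphabet}

Consider pairs $(j,\sigma)$ consisting of a \emph{label} $j\in\{1,\dots,k\}$ and a \emph{sign} $\sigma\in\{\pm1\}$.
For $\theta\in\{\pm1\}^k$ and $0<\alpha\le1$, let
\begin{equation}
 P_\theta(j,\sigma)=\frac{1+\alpha\theta_j\sigma}{2k}.
 \label{eq:Ptheta}
\end{equation}

\begin{lemma}
\label{lem:finite}
Let $1\le k\le n^2$, let $\theta$ be uniform, and let $\rho$ be a random probability vector on these pairs with $I(\theta;\rho)\le I_0$, where $I_0>0$.
Set $\varepsilon=\E\,\TV(\E[\rho^{\otimes2n}\mid\theta],P_\theta^{\otimes2n})$.
The following hold with absolute constants.

\emph{(i)} If $n\alpha^2\le1/2$, then $\varepsilon+n\alpha^2\ge c\min\{\alpha\sqrt n,\ n\alpha^2\sqrt k/I_0\}$.

\emph{(ii)} If $n\alpha^2\ge1$, then $1-\varepsilon\le C(n\alpha^2)^{-1/2}+C(1+I_0)/\sqrt k$.
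\end{lemma}

\begin{proof}[Proof of part (i)]
Write $\E_\rho$ for expectation over $2n$ iid draws from a fixed $\rho$, and split the draws into two blocks of size $n$.
In the first block, let $n_j$ be the number of draws with label $j$, and let $Y_j\in\{-1,0,1\}$ be the sign of the sum of their signs.
Define $n_j'$ and $Y_j'$ from the second block, and put $w_j=w_j(\rho)=\E_\rho Y_j$.

Given the $\sigma$-field $\mathcal G$ of all labels, the variables $Y_j,Y_j'$ are independent.
If $x_j$ is the mean sign under $\rho$ given label $j$ (zero for a label of probability zero), then
\[
 \E_\rho[Y_j\mid\mathcal G]=\operatorname{sgn}(x_j)\gamma_{n_j}(|x_j|),\qquad
 |w_j|=\E_\rho\gamma_{n_j}(|x_j|).
\]
Here $\gamma_i(x)$ is the total variation distance between $i$ iid signs of mean $x$ and $i$ iid signs of mean $-x$.
It is nondecreasing in $i$.
We shall use
\begin{equation}
 \alpha\sqrt i/3\le\gamma_i(\alpha)\le\alpha\sqrt i,\qquad 0\le i\le n.
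 \label{eq:gamma}
\end{equation}
The upper bound follows from the Hellinger bound $\gamma_i(\alpha)^2\le1-(1-\alpha^2)^i$.
For the lower bound, let $\Sigma$ be a sum of $i$ fair signs.
Computing likelihood ratios gives
\[
 \gamma_i(\alpha)=(1-\alpha^2)^{i/2}\,\E\sinh(|\Sigma|\operatorname{artanh}\alpha)\ge\alpha\,\E|\Sigma|/\sqrt2.
\]
Then $\E|\Sigma|\ge\sqrt{i/3}$ follows from H\"older's inequality in the form
\begin{equation}
 \E\sqrt W\ge(\E W)^{3/2}(\E W^2)^{-1/2},\qquad W\ge0.
 \label{eq:holder}
\end{equation}

For $j\ne l$, the conditional law of $n_l$ decreases stochastically with $n_j$.
Hence nondecreasing functions of $n_j$ and of $n_l$ have nonpositive covariance.
Together with the independence of the blocks, this verifies \eqref{eq:negative} in both applications below.
Set
\[
 r=\min\{n,k\},\qquad \tau=16r^2/k\ge16,\qquad
 \eta=\E\min\{1,\|w(\rho)\|^2/\sqrt\tau\}.
\]

\emph{Step 1: a quadratic statistic shows that $\eta$ is small.}
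Let $D$ be $2n$ minus the number of distinct labels, and let $p_0$ be the probability of $\{D>\tau/2\}$ for uniform labels.
For every $\rho$,
\begin{equation}
 \Prob_\rho(D>\tau/2)\ge p_0.
 \label{eq:schur}
\end{equation}
This is a known majorization property \cite{wy}, and the argument is short.
Fix two labels, and condition on which draws carry one of them and on the labels of all other draws.
If there are $i\ge1$ such draws, they share a single label with probability $x^i+(1-x)^i$, where $x$ is the relative probability of the first label.
This is smallest at $x=1/2$.
Averaging two label probabilities thus decreases $D$ stochastically, and repeated averaging of the largest and smallest gives \eqref{eq:schur}.

Consider the statistic
\[
 \phi=\one\{D>\tau/2\}-p_0+f_\tau\Bigl(\sum_jY_jY_j'\Bigr).
\]
We claim that, for every $\rho$,
\begin{equation}
 \E_\rho\phi\ge\tfrac1{32}\min\{1,\|w\|^2/\sqrt\tau\}.
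 \label{eq:quadratic}
\end{equation}
Apply Lemma~\ref{lem:vote} with $X_j=Y_jY_j'$ and $o_j=\one\{n_j>0,\,n_j'>0\}$, so that $\mu=\|w\|^2$.
Put $O=\sum_jo_j$.
If $\E_\rho O\le\tau$, the claim follows from \eqref{eq:vote_lower} and \eqref{eq:schur}.

If $\E_\rho O>\tau$, then $k>n$, since $O\le k$.
Thus $\tau=16n^2/k$.
For uniform labels, $\E D\le\binom{2n}2/k\le\tau/8$, so $p_0\le1/4$.
Under $\rho$ we have $D\ge O$, and $\Var_\rho O\le\E_\rho O$ by negative correlation.
Chebyshev's inequality gives $\Prob_\rho(D\le\tau/2)\le4/\tau\le1/4$.
With \eqref{eq:vote_upper}, this yields $\E_\rho\phi\ge1/2$, and \eqref{eq:quadratic} is proved.

Under $P_\theta$ the labels are uniform, and \eqref{eq:gamma} gives $|w_j|\le\alpha\min\{n/k,\sqrt{n/k}\}$.
Thus $\|w(P_\theta)\|^2\le\alpha^2nr/k$, and \eqref{eq:vote_upper} gives $\E_{P_\theta}\phi\le n\alpha^2$.
The range of $\phi$ has length at most three, so averaging \eqref{eq:quadratic} yields
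\begin{equation}
 \eta\le32(3\varepsilon+n\alpha^2).
 \label{eq:eta}
\end{equation}

\emph{Step 2: a linear statistic forces correlation with $\theta$.}
Define $G(\theta,\rho)=\E_\rho f_r(\sum_j\theta_jY_j)$.
For $\rho=P_\theta$, apply Lemma~\ref{lem:vote} with $X_j=\theta_jY_j$ and $o_j=\one\{n_j>0\}$, noting that $\sum_jo_j\le r$.
By \eqref{eq:gamma} and \eqref{eq:holder},
\[
 \mu\ge\frac{\alpha k}3\E\sqrt{n_1}\ge\frac{\alpha n}{3\sqrt{1+n/k}}\ge\frac\alpha3\sqrt{\frac{nr}2}.
\]
Hence $G(\theta,P_\theta)\ge c\alpha\sqrt n$, and the definition of $\varepsilon$ gives
\begin{equation}
 \E G(\theta,\rho)\ge c\alpha\sqrt n-2\varepsilon.
 \label{eq:linear}
\end{equation}

\emph{Step 3: limited information bounds this correlation.}
Fix $\rho$.
The function $G(\cdot,\rho)$ is odd, so it has mean zero under uniform signs.
With $R=\sum_{l\ne j}\theta_lY_l$, reversing $\theta_j$ changes it in absolute value by
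\[
 \bigl|\E_\rho\bigl[Y_j\{f_r(R+1)-f_r(R-1)\}\bigr]\bigr|\le\frac{|w_j|}{2\sqrt r},
\]
because $Y_j$ and $R$ are independent given $\mathcal G$.
Let $A=\{\|w(\rho)\|^2\le\sqrt\tau\}$, and for $u>0$ take $F=\one_A\{uG-u^2\|w\|^2/(32r)\}$ in \eqref{eq:dv}.
The logarithmic term there is nonpositive by \eqref{eq:bd}.
Since $\E[\|w\|^2\one_A]\le\sqrt\tau\,\eta=4r\eta/\sqrt k$, we obtain
\[
 \E[G\one_A]\le\inf_{u>0}\Bigl(\frac{I_0}u+\frac{u\eta}{8\sqrt k}\Bigr)=\Bigl(\frac{I_0\eta}{2\sqrt k}\Bigr)^{1/2}.
\]
Also $G\le1$ and $\Prob(A^c)\le\eta$.
With $\varepsilon'=\varepsilon+n\alpha^2$, inequalities \eqref{eq:eta} and \eqref{eq:linear} now give
\[
 c\alpha\sqrt n\le98\varepsilon'+\bigl(48I_0\varepsilon'/\sqrt k\bigr)^{1/2}.
\]
One of the two terms on the right is at least half of the left side, which proves (i).
\end{proof}

\begin{proof}[Proof of part (ii)]
Put $a=n\alpha^2$ and $b=\alpha^2/\sqrt k=a/(n\sqrt k)\ge a/n^2$.
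Let $\widehat p,\widehat p'$ be the empirical distributions of the two blocks, and define
\[
 U_1=\sum_{j,\sigma}\theta_j\sigma\,\widehat p(j,\sigma),\qquad
 U_2=\langle\widehat p-P_\theta,\widehat p'-P_\theta\rangle.
\]
Accept the sample if $U_1>3\alpha/4$ and $U_2<b/2$.

For fixed $\rho$, let $e_j=\rho(j,1)-\rho(j,-1)$ and $\Delta=\|\rho-P_\theta\|$.
Then $\E_\rho U_1=\langle\theta,e\rangle$, $\Var_\rho U_1\le1/n$, and $\E_\rho U_2=\Delta^2$.
The covariance matrix of $\widehat p$ is at most $\diag(\rho)/n$, and $P_\theta\le1/k$ entrywise. Therefore
\[
 \Var_\rho U_2\le\frac{2\Delta^2\max\rho}n+\frac{\|\rho\|^2}{n^2}
 \le\frac{2\Delta^2}{nk}+\frac{2\Delta^3}n+\frac2{n^2k}+\frac{2\Delta^2}{n^2}.
\]
By Chebyshev's inequality, a sample from $P_\theta$ is rejected with probability at most $24/a$.
If $\Delta^2\ge b$, the last display is at most $8\Delta^4/\sqrt a$.
Hence a sample from $\rho$ is accepted with probability at most $32/\sqrt a$ whenever $\Delta^2\ge b$ or $\langle\theta,e\rangle\le\alpha/2$.

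In the remaining case, $\|e\|\le\alpha/\sqrt k+\sqrt2\Delta\le3\sqrt b$, so $(\theta,\rho)$ lies in
\[
 E=\{\langle\theta,e\rangle>\alpha/2,\ \|e\|^2\le9b\}.
\]
If $\theta$ were independent of $\rho$, Hoeffding's inequality would bound the probability of $E$ by $e^{-\sqrt k/72}$.
Taking $F=(\sqrt k/72)\one_E$ in \eqref{eq:dv} gives $\Prob(E)\le72(I_0+\log2)/\sqrt k$.
Comparing the two acceptance probabilities yields $\varepsilon\ge1-24/a-32/\sqrt a-\Prob(E)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{The models.}
Let $\Phi$ apply the standard normal distribution function to each coordinate.
For $k=\ell^d$, divide $[1/2,3/4)^d$ into $k$ cubes of side $1/(4\ell)$ with centers $u_j$.
Fix a nonzero $g\in C_c^\infty((-1/2,1/2)^d)$ with $|g|\le1$ that is odd in its first coordinate and nonnegative where that coordinate is positive.
For $0<a\le a_0k^{-\beta/d}$, with $a_0\le1/2$, define
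\[
 g_\theta(x)=\sum_j\theta_j\,g\bigl(4\ell(\Phi(x)-u_j)\bigr),\qquad
 \Prob(\xi=1\mid x)=\tfrac12+ag_\theta(x),\qquad
 \psi=\tfrac14+\tfrac12\xi,
\]
where $\xi\in\{0,1\}$.
Then $L_\theta=(1+ag_\theta)/2\ge1/4$, $\mathcal Z=1/2$, and $\pi_\theta=\varphi\,(1+ag_\theta)$.

Derivatives of $g_\theta$ of order $i$ are $O(\ell^i)$, uniformly in $\theta$.
For small $a_0$, these models therefore belong to $\mathcal H_\beta$.
When $\beta=2$, we may also arrange that $\|\nabla^2\log L_\theta\|_{\mathrm{op}}\le\min\{\lambda,1/2\}$, so that they belong to $\mathcal P$.
Since $\nabla L_\theta(0)=0$, they then satisfy \cite[Assumption~IV.1]{ren} as well.

Cut the $j$th cube in half along the first coordinate, and assign $(j,1)$ to the upper half and $(j,-1)$ to the lower half.
Divide the rest of $(0,1)^d$ into $2k$ sets of equal volume, one for each pair.
Composed with $\Phi$, this assignment maps $\pi_\theta$ to \eqref{eq:Ptheta} with $\alpha=4^{-d}\|g\|_1a$.
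Thus every $\alpha\le\delta_0k^{-\beta/d}$ is available, for a constant $\delta_0>0$.

\emph{The information in the calls.}
Fix a reuse sampler, and let $\rho$ be the image of $\widehat\pi$ under the same map.
First run the sampler with an ideal oracle, which answers each new query $(x,\omega)$ with a fresh coin of mean $1/2+ag_\theta(x)$ and repeats its answer to a repeated query.
Each coin has relative entropy at most $4a^2$ from a fair coin.
The chain rule and data processing give
\begin{equation}
 I(\theta;\rho)\le4a^2M=:I_0=C_1M\alpha^2.
 \label{eq:info}
\end{equation}
An exact posterior sample with each call would add at most $M\KL(\pi_\theta\|\varphi)\le a^2M$, which changes only $C_1$.

We next approximate the ideal oracle by simulators.
For an integer $m$, attach independent uniform variables $\zeta_Q$ to the cells $Q$ of the grid of side $1/m$ in $\R^d\times[0,1)$, and set
\[
 \mathsf S_{\theta,\zeta}(x,\omega)=\one\bigl\{(m\omega+\zeta_Q)\bmod1<\tfrac12+ag_\theta(x)\bigr\},\qquad(x,\omega)\in Q.
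\]
For every fixed $\zeta$, this simulator has likelihood $L_\theta$.
For random $\zeta$, a query in an unvisited cell receives a fresh coin.
The run can thus be coupled with the ideal run until two different queries fall in one cell.
The ideal run does not depend on $m$ and makes finitely many queries, so the probability of this event tends to zero as $m\to\infty$.

By convexity of total variation and data processing, the worst-case joint error of the sampler is therefore at least the quantity $\varepsilon$ of Lemma~\ref{lem:finite} for the ideal run, with $n=\lfloor N/2\rfloor$.

\emph{Part (i).}
Let $\Psi=\Psi_\beta(M,n)\ge\Psi_\beta(M,N)/9$ and $k_*=(M/\sqrt n)^{2d/(2\beta+d)}$.
Both $\sqrt n\,k_*^{-\beta/d}$ and $n\sqrt{k_*}/M$ equal the third entry in the minimum defining $\Psi$.
Let $k$ be the largest $d$th power not exceeding $\min\{n^2,\max\{1,k_*\}\}$. Then
\[
 \sqrt n\,k^{-\beta/d}\ge\Psi,\qquad n\sqrt k/M\ge2^{-d/2}\Psi.
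\]
We may therefore take $\alpha=\delta\Psi/\sqrt n$ for any $\delta\le\min\{\delta_0,1/2\}$.
Lemma~\ref{lem:finite}(i) and \eqref{eq:info} give
\[
 \varepsilon\ge c\min\{\delta,\,2^{-d/2}/C_1\}\Psi-\delta^2\Psi^2.
\]
Since $\Psi\le1$, a sufficiently small constant $\delta$ proves (i).

\emph{Part (ii).}
Fix $A\ge1$, and for large $n$ put $\alpha=\sqrt{A/n}$.
Let $k$ be the largest $d$th power not exceeding $\min\{n^2,(\delta_0/\alpha)^{d/\beta}\}$.
Then $k\to\infty$ and, with a constant $C_A$ that also depends on $A$,
\[
 \frac{I_0}{\sqrt k}\le\frac{C_AM}{\min\{n^2,n^{1+d/(4\beta)}\}}\longrightarrow0.
\]
Lemma~\ref{lem:finite}(ii) gives $\liminf\mathcal R(M,N;\mathcal C)\ge1-CA^{-1/2}$.
Letting $A\to\infty$ completes the proof.
\end{proof}

\section{Proofs for the upper bounds}
\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:sfs}}

Write $\pi_T=\pi P_T$.
Lemmas~\ref{lem:birthday} and~\ref{lem:sharing} give the two bounds for the shared simulations.
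Lemmas~\ref{lem:bias} and~\ref{lem:euler} treat the cutoff and the Euler scheme.
Note that $\Gamma\ge\E v_1=1$.

\begin{lemma}
\label{lem:birthday}
For any model with $\Gamma<\infty$, we have $\TV(\E[\nu_M^{\otimes N}],\pi^{\otimes N})\le\Gamma N^2/M$.
\end{lemma}

\begin{proof}
We may assume $N<M$.
Keep only the terms with distinct indices, and apply Jensen's inequality to the weights that were not selected.
For every measurable $A$, this gives
\[
 \E[\nu_M^{\otimes N}(A)]
 \ge(M-N)^N\,\E\frac{v_1\cdots v_N\one_A(Z_1,\dots,Z_N)}{(N\Gamma+\sum_{i>N}v_i)^N}
 \ge\Bigl(\frac{M-N}{M-N+N\Gamma}\Bigr)^N\pi^{\otimes N}(A).
\]
The factor in front is at least $(1-N\Gamma/M)_+^N\ge1-\Gamma N^2/M$.
\end{proof}

The next three lemmas use the assumptions of Theorem~\ref{thm:sfs}.

\begin{lemma}
\label{lem:sharing}
We have
\[
 \TV\bigl(\E[(\nu_MP_T)^{\otimes N}],\pi_T^{\otimes N}\bigr)
 \le\frac{3N\sqrt{\Gamma J}}{2M}\Bigl(\frac{1+\lambda}s\Bigr)^{d/4}+e^{-N/4}.
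\]
\end{lemma}

\begin{proof}
We remove the self-normalization by a rejection step and then use an entropy chain rule in the spirit of Stam \cite{stam}.
In each \emph{trial}, choose $i$ uniformly from $\{1,\dots,M\}$.
With probability $v_i/\Gamma$, return a draw from $p_T(\cdot\mid Z_i)$, and otherwise return a failure symbol.
Let $K_i$ be the law of the result given the $i$th pair, and put $\bar K=\E K_1$.
The restriction of $\bar K$ to $\R^d$ is $\pi_T/\Gamma$.
Given the pairs, and provided some weight is positive, the successful results are iid with law $\nu_MP_T$.

We first bound $\chi=\E\chi^2(K_1\|\bar K)$.
The failure symbol contributes at most one to $\E\int(\mathrm dK_1/\mathrm d\bar K)^2\,\mathrm d\bar K$, because $(1-v_1/\Gamma)^2\le1-v_1/\Gamma$.
Using $q(z)\E[v_1\mid Z_1=z]=\pi(z)$, we obtain
\[
 \chi\le\frac1\Gamma\E\Bigl[v_1^2\int\frac{p_T(y\mid Z_1)^2}{\pi_T(y)}\,\mathrm dy\Bigr]
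 =\frac1\Gamma\iint\frac{\E[v_1^2\mid Z_1=z]}{\E[v_1\mid Z_1=z]}\,p_T(y\mid z)\,\mu_y(z)\,\mathrm dy\,\mathrm dz,
\]
where $\mu_y(z)=\pi(z)p_T(y\mid z)/\pi_T(y)$.
By \eqref{eq:kernel}, $\mu_y$ is the probability density proportional to $L(z)\varphi_s(z-y)$.
It attains its maximum at some $z^*$, and \eqref{eq:class} gives
\[
 \mu_y(z)\ge\mu_y(z^*)\exp\{-(\lambda+1/s)\|z-z^*\|^2/2\}.
\]
Integrating shows that $\mu_y(z^*)\le((1+\lambda)/s)^{d/2}$. Hence
\begin{equation}
 \chi\le\frac J\Gamma\Bigl(\frac{1+\lambda}s\Bigr)^{d/2}.
 \label{eq:chi}
\end{equation}

Let $\mathcal Q_n$ be the unconditional law of the first $n$ results.
After $l$ trials, condition on their results, their indices, and the pairs indexed by the set $V_l$ of visited indices.
The other pairs keep their original law, so the next result has conditional law
\[
 \bar K+\frac1M\sum_{i\in V_l}(K_i-\bar K).
\]
Given the indices alone, the summands are independent and centered.
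The expected $\chi^2$-divergence of this law from $\bar K$ is thus $\chi\,\E|V_l|/M^2\le\chi l/M^2$.
The chain rule, convexity of relative entropy, and $\KL\le\chi^2$ give
\[
 \KL(\mathcal Q_n\|\bar K^{\otimes n})\le\frac{n^2\chi}{2M^2},\qquad
 \TV(\mathcal Q_n,\bar K^{\otimes n})\le\frac{n\sqrt\chi}{2M}.
\]

Take $n=\lceil2\Gamma N\rceil\le3\Gamma N$.
Under $\bar K^{\otimes n}$, the Chernoff bound gives at least $N$ successes except with probability $e^{-N/4}$, and on that event the first $N$ successful results have law $\pi_T^{\otimes N}$.
For measurable $A\subset(\R^d)^N$, consider the event that there are at least $N$ successes and the first $N$ lie in $A$. It yields
\[
 \E[(\nu_MP_T)^{\otimes N}(A)]\ge\pi_T^{\otimes N}(A)-e^{-N/4}-\frac{n\sqrt\chi}{2M}.
\]
Substituting \eqref{eq:chi} finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:bias}
We have $\TV(\pi_T^{\otimes N},\pi^{\otimes N})\le C\sqrt N\,s$.
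\end{lemma}

\begin{proof}
Let $U=-\log L\ge0$.
Evaluating $U$ at $x-\nabla U(x)/\lambda$ and using \eqref{eq:class} gives $\|\nabla U\|^2\le2\lambda U$.
It follows that $L$ has bounded derivatives up to order two, and that
\[
 (\Delta L)^2/L=e^{-U}(\|\nabla U\|^2-\Delta U)^2\le\lambda^2e^{-U}(2U+d)^2\le C.
\]
Write $Q_ug=\varphi_u*g$.
By \eqref{eq:kernel}, $\pi_t=\varphi_tQ_{1-t}L/\mathcal Z$, so
\[
 \mathcal Z\,\partial_t\pi_t=(\partial_t\varphi_t)Q_{1-t}L-\tfrac12\varphi_tQ_{1-t}\Delta L.
\]
We have $Q_uL\le1$, $\int(\partial_t\varphi_t)^2/\varphi_t=d/(2t^2)$, and, by the Cauchy--Schwarz inequality, $(Q_u\Delta L)^2/Q_uL\le Q_u((\Delta L)^2/L)\le C$.
Hence $\int(\partial_t\pi_t)^2/\pi_t\le C$ for $1/2\le t<1$.
Integrating $\partial_t\sqrt{\pi_t}$ over $[T,1)$ gives $\|\sqrt{\pi_T}-\sqrt\pi\|_2\le Cs$.
The lemma follows from the Hellinger bound
\begin{equation}
 \TV(f^{\otimes N},g^{\otimes N})\le\sqrt N\,\|\sqrt f-\sqrt g\|_2
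 \label{eq:hellinger}
\end{equation}
for probability densities $f$ and $g$.
\end{proof}

\begin{lemma}
\label{lem:euler}
If $\widehat\pi$ is the law of $\widetilde X_T$ given the pairs, then
\[
 \E\,\TV\bigl(\widehat\pi^{\otimes N},(\nu_MP_T)^{\otimes N}\bigr)\le C\sqrt{Nh/s}+4\Gamma/M.
\]
\end{lemma}

\begin{proof}
We use the entropy and martingale argument of \cite{kn}, stopped at $T$.
Condition on the pairs, let $X$ be the exact diffusion, and put $u_t=\widehat b(X_t,t)$.
On $[0,T]$ the drift has a bounded Jacobian and linear growth, and $\mathrm du_t=\nabla\widehat b(X_t,t)\,\mathrm dB_t$ \cite[Appendix~B]{ren}.
Thus $u$ is a square-integrable martingale.
In the representation $X_t=tZ+B_t^\circ$, Bayes' formula and \eqref{eq:kernel} give
\[
 u_T=\E[(Z-X_T)/s\mid X_T]=\E[Z-B_T^\circ/s\mid X_T].
\]
Hence $\E\|u_T\|^2\le m_2+d/s$, where $m_2=\int\|z\|^2\,\mathrm d\nu_M$.
By Girsanov's theorem, data processing, and orthogonality of martingale increments,
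\[
 \KL(\nu_MP_T\|\widehat\pi)\le\frac12\sum_i\int_{t_i}^{t_{i+1}}\E\|u_t-u_{t_i}\|^2\,\mathrm dt\le\frac h2\Bigl(m_2+\frac ds\Bigr).
\]
Pinsker's inequality bounds the distance between the $N$-fold products by $\frac12\sqrt{Nh(m_2+d/s)}$.

The event $\sum_iv_i<M/2$ has probability at most $4\Gamma/M$ by Chebyshev's inequality.
On its complement, $m_2\le(2/M)\sum_iv_i\|Z_i\|^2$, and this bound has mean $2\int\|z\|^2\,\mathrm d\pi\le2d/z_0$.
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sfs}]
Applying $P_T$ to each coordinate shows that the distance in Lemma~\ref{lem:sharing} also satisfies the bound of Lemma~\ref{lem:birthday}.
Take the smaller bound and add those of Lemmas~\ref{lem:bias} and~\ref{lem:euler}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i).
For $q=\varphi_2$, we have $\varphi/q=2^{d/2}e^{-\|z\|^2/4}$.
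Since $\psi^2\le\psi\le1$, it follows that $\Gamma,J\le C$ throughout $\mathcal P$.
Write $\Psi=\Psi_2(M,N)$.
The stated choices give $\sqrt{Nh/s}\le\sqrt N\,s=\Psi/2$.
If $\Psi=1$, there is nothing to prove, and if $\Psi=N^2/M$, we use the first entry of the minimum in \eqref{eq:sfs}.

Otherwise $2s=(\sqrt N/M)^{4/(d+4)}$, and
\[
 \frac1M\le\frac N{Ms^{d/4}}=2^{d/4}\Psi.
\]
Moreover, $\Psi\le N^2/M$ implies $\Psi\ge M^{-4/(d+4)}\ge(\Psi/N^2)^{4/(d+4)}$, that is, $\Psi\ge N^{-8/d}$.
Hence $e^{-N/4}\le C\Psi$, and the second entry of the minimum gives $\mathcal E_N\le C\Psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}}

\begin{proof}
The second limit is Theorem~\ref{thm:lower}(ii).
If $d\ge4\beta$, the first follows from Lemma~\ref{lem:birthday} with $q=\varphi$ and $\Gamma\le1/z_0$.
Suppose that $d<4\beta$ and $N=o(N_\beta(M))$, and set $\delta=M^{-2/(4\beta+d)}$. Then
\begin{equation}
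 N\delta^{2\beta}=\frac N{M\delta^{d/2}}\longrightarrow0,\qquad M\delta^d=M^{(4\beta-d)/(4\beta+d)}.
 \label{eq:scales}
\end{equation}
All estimates below hold for large $M$, uniformly on $\mathcal H_\beta$.

\emph{The sampler.}
Let $D_j$ be the cubes of the grid of side $\delta$ that meet $[-\log M,\log M]^d$, and let $D$ be their union.
With $q$ the product of standard Cauchy laws, make $m_j=\lfloor Mq(D_j)\rfloor$ calls at independent uniform points of $D_j$, with independent uniform seeds.
Then $\sum_jm_j\le M$, and $m_j\ge Mq(D_j)/2\ge M^c$ by \eqref{eq:scales}.

Let $(e_{jl})_l$ be an orthonormal basis, for the uniform law on $D_j$, of the polynomials of degree at most $p$.
We obtain it by rescaling a fixed basis and extend it by zero, so $|e_{jl}|\le C$.
Let $\widehat c_{jl}$ be the average of $\psi e_{jl}$ over the calls in $D_j$, and put $\widehat L=\sum_{j,l}\widehat c_{jl}e_{jl}$.
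Take $\widehat\pi\propto\varphi\widehat L$ if $\widehat L>0$ on $D$, and $\widehat\pi=\varphi$ otherwise.

\emph{Bias.}
The function $\bar L=\E\widehat L$ is the cellwise polynomial projection of $L$.
The projection is bounded in the supremum norm and reproduces Taylor polynomials.
Thus $|\bar L-L|\le C\delta^\beta$ and $z_0/2\le\bar L\le2$ on $D$.
For $\bar\pi\propto\varphi\bar L$, it follows that
\[
 \|\sqrt{\bar\pi}-\sqrt\pi\|_2^2\le C\delta^{2\beta}+C\varphi(D^c)=o(1/N).
\]
By \eqref{eq:hellinger}, it remains to compare $\E[\widehat\pi^{\otimes N}]$ with $\bar\pi^{\otimes N}$.

\emph{Fluctuations.}
Let $\zeta=(\widehat c_{jl}-\E\widehat c_{jl})_{j,l}$.
Hoeffding's lemma and independence of the calls give
\begin{equation}
 \E e^{\langle x,\zeta\rangle}\le e^{x^\top\Lambda x/2}\quad\text{for all }x,\qquad \Lambda=\diag(C/m_j)_{j,l}.
 \label{eq:subgaussian}
\end{equation}
Put $r=(\widehat L-\bar L)/\bar L$ on $D$, and let $G=\{\sup_D|r|\le1/2\}$.
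There are polynomially many coefficients and $m_j\ge M^c$, so $\Prob(G)\to1$.

Let primes denote an independent run.
On $G\cap G'$,
\[
 \int_D\frac{\widehat\pi\,\widehat\pi'}{\bar\pi}
 =1+\frac{\operatorname{Cov}_{\bar\pi}(r,r')}{(1+\E_{\bar\pi}r)(1+\E_{\bar\pi}r')}
 \le1+4|\zeta^\top A\zeta'|,
\]
where $A$ is the covariance matrix of the functions $e_{jl}/\bar L$ under $\bar\pi$.
Their second-moment matrix is block diagonal, so $0\preceq A\preceq C\diag(\varphi(D_j))_{j,l}$.
Since $\varphi/q\le Ce^{-\|x\|^2/4}$, the matrix $H=\Lambda^{1/2}A\Lambda^{1/2}$ satisfies
\[
 \tr H^2\le\frac C{M^2}\sum_j\frac{\varphi(D_j)^2}{q(D_j)^2}\le\frac C{M^2\delta^d}.
\]

We now use the Gaussian comparison from the proof of the Hanson--Wright inequality \cite{rv}.
Let $W$ be an independent standard Gaussian vector, and choose $u=cM\delta^{d/2}$ so that $u^2\tr H^2\le1/2$.
Applying \eqref{eq:subgaussian} first to $\zeta'$ and then to $\zeta$ gives
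\[
 \E e^{\pm u\zeta^\top A\zeta'}\le\E e^{u\zeta^\top A\Lambda^{1/2}W}\le\E e^{u^2\|HW\|^2/2}
 =\det(I-u^2H^2)^{-1/2}\le e^{1/2}.
\]
Thus $\E e^{u|\zeta^\top A\zeta'|}\le4$.

Let $F$ be the density of $\E[\one_G\widehat\pi^{\otimes N}]$ with respect to $\bar\pi^{\otimes N}$.
By Fubini's theorem, Jensen's inequality and \eqref{eq:scales},
\[
 \int F^2\,\mathrm d\bar\pi^{\otimes N}\le\E e^{4N|\zeta^\top A\zeta'|}\le4^{4N/u}\longrightarrow1.
\]
Since $\int F\,\mathrm d\bar\pi^{\otimes N}=\Prob(G)\to1$, we conclude that $\int(F-1)^2\,\mathrm d\bar\pi^{\otimes N}\to0$.
The omitted mass $\Prob(G^c)$ also vanishes, and hence $\mathcal E_N\to0$.
\end{proof}

\end{document}
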